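\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A sharp communication barrier for parallel preconditioners\\ in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lowest order finite elements for three-dimensional linear elasticity with constant coefficients, on arbitrary hinge-free voxel bodies in a box of resolution $h$. The two halves of the box are stored on different processors, and only communication is counted. For scalar diffusion, a preconditioner with bounded condition number can be set up and applied by exchanging $O(h^{-2}\log(1/h))$ bits, essentially the size of the interface. We prove that this is impossible for elasticity. With $h^{-2-o(1)}$ bits, the best worst-case condition number of any linear preconditioner is $h^{-2+o(1)}$. This value is attained by edge matrices with stiffened rotations. Moreover, every solver, linear or not, needs $h^{-2-c}$ bits on some body, for a small absolute $c>0$, while $O(h^{-5/2}\log^2(1/h))$ bits suffice. The bounds are asymptotic and rest on no complexity assumption. The main tool is a lower bound for general systems: if a positive definite matrix of order $s$ and condition number $\kappa\le s^{1/5}$ is split between two processors, then solving to relative accuracy of order $\kappa^{-1/2}$ takes $\Omega(s\sqrt\kappa/\log^3\kappa)$ bits, in any number of rounds.
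\end{abstract}

\section{Introduction}\label{sec:intro}

Parallel multigrid and domain decomposition methods are designed so that a processor communicates in proportion to the surface of its subdomain. For linear elasticity, the common approach is to take a method for scalar problems and to replace the constants by the rigid body modes, see \cite{VMB,TW}. Kogler and Sch\"oberl \cite{KS} carry this particularly far. Building on the edge matrices of \cite{KK}, they describe both problems by one discrete energy, which for elasticity includes rotational degrees of freedom. From it they derive coarsening criteria that guarantee two-level convergence, and prolongations for which message sizes depend only on the number of shared unknowns. Their theory does not bound the rate of coarsening or the multilevel condition number. It is natural to hope that some method of this kind combines robustness with communication proportional to the interface.

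In this paper we show that no method does, even for a single homogeneous, compressible material. We consider voxel bodies in a box of side $2m$, so that $h\sim1/m$, and count the bits that cross the midplane of the box. The interface carries $O(m^2)$ unknowns. Local computation is free, and the messages may be arbitrary. The following table summarizes our results. All entries refer to the worst case over bodies without hinges.

\begin{center}
\begin{tabular}{l|c|c}
 & scalar diffusion & elasticity\\ \hline
best condition number with $m^{2+o(1)}$ bits & $O(1)$ & $m^{2-o(1)}$ (sharp)\\
bits that suffice for a solver & $m^{2+o(1)}$ & $m^{5/2+o(1)}$\\
bits that every solver needs & & $m^{2+1/120-o(1)}$
\end{tabular}
\end{center}

The first row concerns linear preconditioners, and the budget covers the setup and one application. It applies to every symmetric linear multigrid cycle, whatever its smoother, coarse spaces and redistribution strategy. The matching upper bound comes from the energy of \cite{KS}, with a large weight on the rotational part of the edge matrices. The scalar column is a simple consequence of spectral sparsification \cite{BSS}, applied to Schur complements as in \cite{KLPSS}. We include it for comparison.

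Lower bounds on communication in numerical linear algebra usually concern a prescribed set of arithmetic operations \cite{BDHS}. In the unrestricted two-party model of \cite{Yao}, quadratic bounds are known for exact problems with no restriction on the condition number \cite{CS,LT,VWW}. They do not apply to an approximate solution of a moderately conditioned system. For that task the known two-party bounds grow only logarithmically with the accuracy or the condition number \cite{TL,Gh}. A factor $\sqrt\kappa$ is known to be necessary when the matrix is accessed by products with vectors \cite{BHSW,DEM}. Arjevani and Shamir \cite{AS} obtained it for distributed algorithms whose messages lie in certain spans. Without that assumption they could treat a single round, and they asked for bounds that allow several rounds. Theorem \ref{thm:cg} gives one for two processors and $\kappa\le s^{1/5}$. Up to logarithms, it shows that no protocol communicates less than Chebyshev iteration in this range.

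On the mechanical side, it is known that elastic structures can imitate general quadratic forms if contrast or geometry are unrestricted \cite{CES,KZ}. We have one material and a uniform mesh, and need to know how much of this ability survives. Our structures are braced grids in the sense of \cite{BC}, made from beams one voxel thick. Support preconditioners for well-shaped trusses were studied in \cite{DS,KPSZ}, where the cost is measured in arithmetic operations.

The lower bounds hold for worst-case, lattice-like bodies and for the given initial distribution of the data. Their exponents have not been optimized, and they say nothing about meshes of practical size or about the benign geometries tested in \cite{KS}.

\paragraph{Outline}
Section \ref{sec:prelim} fixes the equations, and Section \ref{sec:model} contains the model of communication and the main results. The upper bounds are derived from a discrete energy in Section \ref{sec:energy}. Section \ref{sec:info} proves the lower bound for general linear systems, and Section \ref{sec:bodies} transfers it to elastic bodies.

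\section{Preliminaries}\label{sec:prelim}

A \emph{voxel} is a closed unit cube with integer corners. A \emph{body} $\Omega$ is a connected union of voxels in $[-m,m]^3$, $m\ge2$, that meets the boundary of this box. We require that it has no hinges: for every vertex, the voxels of $\Omega$ that contain it are connected through common faces. The body is clamped on $\Gamma_D=\Omega\cap\partial[-m,m]^3$ and free elsewhere. Every voxel is divided into the six tetrahedra of the Kuhn triangulation. We use continuous, piecewise linear functions that vanish on $\Gamma_D$, and write $\vu$ for the nodal values of $u$. Both problems below lead to a symmetric positive definite system $\mA\vu=\vb$.

\begin{problem}\label{prob:el}
For fixed constants $\mu>0$ and $\lambda\ge0$, the matrix $\mA$ represents
\[
a(u,v)=\int_\Omega \mu\,\varepsilon(u):\varepsilon(v)+\lambda\operatorname{div}u\operatorname{div}v\,dx .
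\]
\end{problem}

\begin{problem}\label{prob:sc}
The matrix $\mA$ represents $\int_\Omega\beta\,\nabla u\cdot\nabla v\,dx$. Here $\beta$ is constant on each voxel, with arbitrary values in $[m^{-\sigma},1]$ for a fixed $\sigma$.
\end{problem}

For symmetric matrices, $\le$ is the order of quadratic forms, and $\sim$ is equivalence up to constants. Constants $c,C>0$ may change from line to line. They depend at most on $\mu$, $\lambda$ and fixed accuracy or contrast exponents. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $e_z=\|\varepsilon(u)\|_{L^2(z)}$ for a voxel $z$.

\begin{lemma}\label{lem:local}
For every finite element displacement $u$ there are rigid motions $\pi_z$ with $|u-\pi_z|\le Ce_z$ on $z$. If $z$ and $z'$ share a face, then the rotation vectors of $\pi_z$ and $\pi_{z'}$ differ by at most $C(e_z+e_{z'})$, and
\begin{equation}\label{eq:face}
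|\pi_z(x)-\pi_{z'}(x)|\le C(1+\operatorname{dist}(x,z))(e_z+e_{z'})\qquad\forall x\in\R^3 .
\end{equation}
If $z$ has a clamped face, the same holds with $\pi_{z'}=0$ and $e_{z'}=0$. The eigenvalues of $\mA$ lie in $[m^{-C},C]$.
\end{lemma}

\begin{proof}
The first claim is equivalence of norms on a fixed finite-dimensional space. The next ones follow because a rigid motion is determined by its values on a face. Every voxel is joined to a clamped face by a chain of at most $8m^3$ voxels. Summing \eqref{eq:face} along this chain bounds the smallest eigenvalue.
\end{proof}

\section{Parallel Preconditioners}\label{sec:model}

The \emph{left} processor knows the voxels and coefficients in $\{x_1\le0\}$, and the \emph{right} processor knows those in $\{x_1\ge0\}$. Vertices with $x_1<0$ belong to the left, the others to the right. Each processor receives the entries of $\vb$ at its vertices and returns the entries of the result there. A \emph{protocol} is any rule for exchanging bits, with any number of rounds, shared random numbers and unlimited local computation. Its \emph{cost} is the maximal number of bits exchanged.

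A computation on many processors is a special case, provided that each of them starts on one side of the midplane. Data may be moved across the plane, but this counts as communication.

\begin{definition}[preconditioning scheme]\label{def:scheme}
A scheme with condition number $\kappa$ assigns to every body a symmetric matrix $\mB$ with
\begin{equation}\label{eq:prec}
\mA\le\mB\le\kappa\mA ,
\end{equation}
and provides a protocol that, for every $\vb$ with $|\vb|_\infty\le1$, returns $\tilde\vu$ with $|\tilde\vu-\mB^{-1}\vb|\le1$. The matrix $\mB$ may depend on a shared random seed, for which \eqref{eq:prec} may fail with probability $1/m$. For each seed satisfying \eqref{eq:prec} and each load, the protocol may also fail with probability $1/m$. The cost includes the setup.
\end{definition}

The weak accuracy requirement only strengthens the lower bound.

\begin{theorem}[lower bound]\label{thm:lower}
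Every scheme for Problem \ref{prob:el} of cost at most $\tau m^2$, with $\tau\ge1$, satisfies
\[
\kappa\ge c\,m^2\,(\tau\log^5m)^{-240}.
\]
\end{theorem}

\begin{theorem}[upper bound]\label{thm:upper}
For every integer $1\le\ell\le m$ there is a deterministic scheme for Problem \ref{prob:el} with $\kappa\le C\ell^2$. Its setup takes $O(m^3\ell^{-1}\log m)$ bits. Each application takes $O(m^2\log m)$ bits, for accuracy $m^{-\sigma'}$ with any fixed $\sigma'$. For Problem \ref{prob:sc} there is such a scheme with $\kappa\le C$ and setup cost $O(m^2\log m)$.
\end{theorem}

For $\ell=m$ the two bounds agree up to powers of $\log m$. The upper bound is not the trivial one, since a single clamped beam of length $m$ already gives $\mA$ a condition number of order $m^4$.

A \emph{solver} is a protocol that, for every body and every load with $1/2\le|\vb|_\infty\le1$, returns $\tilde\vu$ with $\|\tilde\vu-\mA^{-1}\vb\|_\mA\le\frac12\|\mA^{-1}\vb\|_\mA$ with probability at least $2/3$. It need not be linear in any sense.

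\begin{corollary}\label{cor:solver}
Every solver for Problem \ref{prob:el} has cost at least $c\,m^{2+1/120}/\log^8m$, and there is one of cost $O(m^{5/2}\log^2m)$. For Problem \ref{prob:sc} there is a solver of cost $O(m^2\log^2m)$.
\end{corollary}

\section{Discrete Energy}\label{sec:energy}

As in \cite{KS}, we give each vertex $x_i$ a rotation $\vr_i\in\R^3$ in addition to its displacement $\vu_i$. Both vanish on $\Gamma_D$.

\begin{definition}[stiffened energy]
The matrix $\hat\mA_\ell$ is defined by
\begin{equation}\label{eq:energy}
\|(\vu,\vr)\|^2_{\hat\mA_\ell}=\sum_{z}\ \sum_{\{i,j\}\subset z}\Big|\vu_j-\vu_i-\tfrac12(\vr_i+\vr_j)\times(x_j-x_i)\Big|^2+\ell^2|\vr_j-\vr_i|^2 ,
\end{equation}
where the inner sum runs over the twelve edges of the voxel $z$.
\end{definition}

This is the energy of \cite{KS} with edge matrices $\operatorname{diag}(I,\ell^2I)$.

\begin{lemma}\label{lem:aux}
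There holds $c\|\vu\|_\mA^2\le\min_\vr\|(\vu,\vr)\|^2_{\hat\mA_\ell}\le C\ell^2\|\vu\|^2_\mA$.
\end{lemma}

\begin{proof}
It suffices to take $\ell=1$. If the contribution of one voxel to \eqref{eq:energy} vanishes, then $\vr$ is constant and $u$ is rigid there. Hence this contribution dominates $e_z^2$, which gives the first inequality.

For the second, let $\vr_i$ be the rotation vector of $\pi_z$ for some voxel $z\ni x_i$, or zero if $x_i$ is clamped. As there are no hinges, Lemma \ref{lem:local} shows that $\vr_i$ differs from the rotation vector of any voxel containing $x_i$ by at most $C\sum_{z'\ni x_i}e_{z'}$. For clamped $x_i$ we use that these voxels have a clamped face. On each voxel $z$ we subtract $\pi_z$, which has no energy, and sum the resulting bounds.
\end{proof}

The purpose of the stiffening is that, on the scale $\ell$, the energy splits into six scalar ones.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
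Divide the box into $O(m^3/\ell^3)$ cubes $D$ of side $\ell$, aligned with the midplane and cut off at the walls. For a cube with center $x_D$, introduce the variables
\[
\xi_i=\big(\vu_i+\vr_i\times(x_D-x_i),\ \ell\,\vr_i\big)\in\R^6 .
\]
The first component of $\xi_j-\xi_i$ is the first vector in \eqref{eq:energy} plus $(\vr_j-\vr_i)\times(x_D-\frac12(x_i+x_j))$. The last factor has length at most $\ell$. Therefore the edge term in \eqref{eq:energy} is equivalent to $|\xi_j-\xi_i|^2$. The contribution of $D$ is thus equivalent to six copies of the Laplacian $L_D$ of the graph of voxel edges in $\Omega\cap D$.

Every component of this graph meets $\partial D$. The Schur complement $S_D$ of $L_D$ on $\partial D$ is a weighted graph Laplacian on $O(\ell^2)$ vertices. By \cite{BSS}, every weighted Laplacian on $N$ vertices is equivalent, with absolute constants, to that of a reweighted subgraph with $O(N)$ edges. Choose such a Laplacian $\tilde S_D$ with $S_D\le\tilde S_D\le CS_D$. The nonzero eigenvalues of $S_D$ lie between $m^{-C}$ and $C$. We may therefore round the weights up to $O(\log m)$ bits without losing the equivalence.

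Extend $S_D$ and $\tilde S_D$ by zero, and put $\tilde L_D=L_D-S_D+\tilde S_D$. Since $L_D\ge S_D$, we have $\tilde L_D\sim L_D$, and the Schur complement of $\tilde L_D$ is $\tilde S_D$. Assembling these matrices, in the variables of their cubes, gives $\tilde\mA_\ell\sim\hat\mA_\ell$. Let $\mathbf R$ extract the displacements and define
\[
\mB^{-1}=c\,\mathbf R\,\tilde\mA_\ell^{-1}\mathbf R^T .
\]
Then $c\mB$ is the Schur complement of $\tilde\mA_\ell$ on the displacements. Lemma \ref{lem:aux} gives \eqref{eq:prec} with $\kappa\le C\ell^2$.

In the setup, the left processor sends its matrices $\tilde S_D$, which takes $O(m^3\ell^{-1}\log m)$ bits. From them the right processor computes the Schur complement of the left half of $\tilde\mA_\ell$ on the midplane. To apply $\mB^{-1}$, the left processor sends its load, condensed to the midplane. The right processor solves for its own unknowns and returns the values on the midplane, and the left processor solves for the rest. Both messages consist of $O(m^2)$ numbers. The norms of all matrices and inverses involved are polynomial in $m$, so $O(\log m)$ bits per number give the stated accuracy.

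The energy of Problem \ref{prob:sc} is equivalent to $\sum_z\beta_z\sum_{\{i,j\}\subset z}(\vu_i-\vu_j)^2$, which is already a graph Laplacian. The same construction with $\ell=m$, and without the change of variables, then gives $\kappa\le C$.
\end{proof}

The upper bounds of Corollary \ref{cor:solver} follow by $O(\sqrt\kappa\log m)$ steps of preconditioned Chebyshev iteration, with $\ell=\lceil\sqrt m\rceil$ for elasticity. A product with $\mA$ costs $O(m^2\log m)$ bits. Rounding is harmless: an error made in one step is propagated by Chebyshev polynomials of the second kind, and so grows at most linearly with the number of steps.

\section{Communication for Linear Systems}\label{sec:info}

In this section all constants are absolute. The left processor holds $U$ and the right one holds $V$, where $U$ and $V$ are independent and Haar distributed on $SO(n)$. Put $W_j=U$ for odd $j$ and $W_j=V$ for even $j$, and let
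\[
x_0=e_1,\qquad x_j=W_jx_{j-1},
\]
where $e_1$ is the first unit vector. The obvious way to compute $x_t$ is to exchange $t$ vectors. We show that this cannot be improved much.

\begin{theorem}\label{thm:chase}
Let $n$ be large and $t$ even, with $2\lceil\log_2n\rceil\le t\le n$. Suppose that the messages and random numbers of a protocol of cost at most $c\,nt/\log n$ determine a vector $z$ with $|z|\le1$. Then
\[
\E|\langle z,x_t\rangle|\le C\,t^{5/4}n^{-1/4}.
\]
\end{theorem}

This is a continuous relative of pointer chasing \cite{NW}, but the number of rounds is not restricted. We show that a small multiple of $n$ bits advances the knowledge of the sequence by only $O(\log n)$ steps. To keep earlier messages from helping, we reveal $U$ and $V$ on the subspaces about which those messages were informative. That idea is an entropic variant of the density restoration in \cite{GPW}. Independent samples from a posterior distribution, which we also use, are a standard device; see \cite{OAI} for a recent application to memory lower bounds.

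\subsection{Records}

A \emph{record} is a random variable $F$, with values in a standard Borel space, such that $U$ and $V$ are independent given $F$. It also has to determine two subspaces $S_U,S_V\subset\R^n$, called \emph{pinned}, and the restrictions $U|_{S_U}$ and $V|_{S_V}$.

Let $\nu$ be the Haar measure on the coset of all matrices in $SO(n)$ that agree with $U$ on $S_U$. Let $\Phi_U$ be the relative entropy, with natural logarithms, of the law of $U$ given $F$ with respect to $\nu$. For a parameter $\zeta>0$ put
\[
\Psi_U=\E[\Phi_U+\zeta\dim S_U]\ge0 .
\]
There are three \emph{operations for $U$}. Their effect follows from the chain rule for relative entropy.
\begin{enumerate}
\item[(O1)] Append to $F$ a new variable, drawn from a law that depends only on $F$. This does not change $\Psi_U$.
\item[(O2)] Append a function of $U$ and $F$ with finitely many values. This increases $\Psi_U$ by at most the entropy of that function.
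\item[(O3)] \emph{Pin} some vectors determined by $F$: enlarge $S_U$ to the space $S'$ spanned by $S_U$ and these vectors, and append $U|_{S'}$. The \emph{gain} $g\ge0$ is the relative entropy of the law of $U|_{S'}$ given $F$ with respect to its law under $\nu$. The operation decreases $\E\Phi_U$ by $\E g$.
\end{enumerate}
The same definitions apply to $V$. Each operation produces a record. An operation for $V$ does not change the conditional law of $U$. It has the same effect on the joint law of $U$ and the record as an operation (O1).

A record is \emph{saturated for $U$} if no finite sequence of operations for $U$ decreases $\Psi_U$ by more than $1$. Every record with finite $\Psi_U$ can be saturated without increasing $\Psi_U$: choose a sequence that comes within $1$ of the infimum. By the previous paragraph, operations for $V$ preserve saturation for $U$.

\begin{lemma}\label{lem:conc}
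There is a constant $c_1\ge1$ with the following property. Suppose that $F$ determines orthogonal projections $P^1,\dots,P^R$ and vectors $y^1,\dots,y^R\perp S_U$ of length at most $1$. Let $g$ be the gain of pinning these vectors. On the event $\dim S_U\le n/2$,
\[
\sum_i\E\big[|P^iUy^i|^2\,\big|\,F\big]\le\frac{c_1}{n}\Big(\sum_i\rank P^i+g\,\Big\|\sum_iy^iy^{iT}\Big\|\Big).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $S_U^\perp$, and put $X=U\Pi$. Under $\nu$, and up to fixed isometries, $X$ is Haar distributed on $SO(n')$ with $n'\ge n/2$. It has mean zero. The logarithmic Sobolev inequality on $SO(n')$ \cite[Chapter 5]{Meckes} gives, for some $c_1\ge1$ and all matrices $G$,
\[
\E_\nu\exp\langle G,X\rangle\le\exp\big(c_1\|G\|_F^2/(8n)\big),
\]
with the Frobenius inner product and norm. The function $f=\sum_i|P^iXy^i|^2$ is the quadratic form of $\mathcal R=\sum_iP^i\otimes y^iy^{iT}$. We have $\tr\mathcal R\le\sum_i\rank P^i$ and $\|\mathcal R\|\le\omega:=\|\sum_iy^iy^{iT}\|$, and we may assume $\omega>0$. With $a=n/(c_1\omega)$ and a standard Gaussian matrix $\Gamma$,
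\[
\E_\nu e^{af}=\E_\Gamma\E_\nu e^{\sqrt{2a}\langle\mathcal R^{1/2}\Gamma,X\rangle}\le\det\Big(I-\frac{\mathcal R}{2\omega}\Big)^{-1/2}\le\exp\frac{\tr\mathcal R}{2\omega}.
\]
As $f$ depends only on the images of the $y^i$, the entropy inequality gives $a\,\E[f|F]\le g+\log\E_\nu e^{af}$. This is the claim.
\end{proof}

For a symmetric matrix $\Sigma\ge0$ define
\begin{equation}\label{eq:delta}
\delta(\Sigma)=\max_P\Big(\tr(P\Sigma)-\frac{c_1}{n}\rank P\Big),
\end{equation}
where $P$ runs over the orthogonal projections. The maximum is attained at a spectral projection. Clearly $0\le\delta(\Sigma)\le\tr\Sigma$ and $\|\Sigma\|\le\delta(\Sigma)+c_1/n$.

\subsection{Proof of Theorem \ref{thm:chase}}

By fixing the random numbers we may assume that the protocol is deterministic. Put
\[
\eta=\frac1{16c_1},\qquad\theta=\sqrt{t/n},\qquad r_0=2\lceil\log_2n\rceil,\qquad R=\lceil r_0/\theta\rceil,\qquad\zeta=\eta n/R .
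\]
Write $t$ as a sum of $J=\lfloor t/r_0\rfloor$ even numbers in $[r_0,2r_0]$. If the constant $c$ in the theorem is small, the messages can be cut into $J$ consecutive pieces of at most $\lfloor\eta n\rfloor$ bits. We pad each piece to this length.

\paragraph{Epochs}
We build a sequence of records in $J$ epochs. An epoch of length $r\le2R$ starts from a record $F$ that is saturated for $U$ and for $V$. This record determines all earlier messages and a vector $y_0$ with $|y_0|\le1$. The first epoch starts from the empty record, with $y_0=e_1$.

\emph{Step $j$}, for $1\le j\le r$, is as follows. Let $\Pi_j$ project onto the orthogonal complement of the space currently pinned for $W_j$. Put
\[
y_j=W_j\Pi_jy_{j-1},\qquad\epsilon_j=|(I-\Pi_j)y_{j-1}|,
\]
and pin $y_{j-1}$ for $W_j$, which reveals $y_j$.

Let $G_j$ be the record obtained from $F$ by the first $j$ steps. Let $M$ be the next piece of the messages, and put $H_j=(G_j,M)$. This is also a record, since it arises from $F$ by appending the bits of $M$ one at a time and then performing the steps. The vectors $y_j$ and the pinned spaces do not depend on $M$.

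The epoch passes from $F$ to $H_{r-1}$. It then saturates for $U$, performs step $r$, which uses $V$, and saturates for $V$. The next epoch starts from the resulting record, with $y_r$ as its $y_0$.

Each epoch increases $\Psi_U$ and $\Psi_V$ by at most $\eta n+\zeta r\le3\eta n$. Hence every pinned space $S$ that occurs satisfies
\begin{equation}\label{eq:dim}
\E\dim S\le3JR\le6\theta n .
\end{equation}
In particular, $\dim S>n/2$ has probability at most $12\theta$. Define
\[
\Sigma_j=\E[y_jy_j^T|G_{j-1}],\qquad\Sigma_j'=\E[y_jy_j^T|H_{j-1}] .
\]

\paragraph{Losses inside an epoch}
Let $g_j$ be the gain of step $j$ for the record $G_{j-1}$. Since $F$ is saturated, $\E g_j\le\zeta r+1\le C\theta n$. Lemma \ref{lem:conc} for the single vector $\Pi_jy_{j-1}$, together with \eqref{eq:dim}, gives $\E\delta(\Sigma_j)\le C\theta$. For $j<r$, the projection $\Pi_{j+1}$ is determined by $G_{j-1}$. Thus \eqref{eq:delta} and \eqref{eq:dim} yield
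\begin{equation}\label{eq:loss}
\E\epsilon_{j+1}^2=\E\tr\big((I-\Pi_{j+1})\Sigma_j\big)\le C\theta\qquad(1\le j<r).
\end{equation}

\paragraph{The new messages are forgotten}
We claim that
\begin{equation}\label{eq:contr}
\E\delta(\Sigma'_{j+1})\le\tfrac12\,\E\delta(\Sigma_j')+C\theta\qquad(1\le j<r).
\end{equation}
Let $W_{j+1}=U$; the other case is symmetric. Given $H_{j-1}$, the vector $y_j$ is a function of $V$ and hence independent of $U$. With $\Pi=\Pi_{j+1}$ we therefore have
\[
\Sigma'_{j+1}=\Xi(y_j),\qquad\text{where}\quad\Xi(y)=\E[U\Pi yy^T\Pi U^T|H_{j-1}].
\]
Using an independent random seed, draw $y^1,\dots,y^R$ independently from the law of $y_j$ given $H_{j-1}$. Let $g$ be the gain of pinning them for $U$, and put $\omega=\|R^{-1}\sum_iy^iy^{iT}\|\le1$. Apply Lemma \ref{lem:conc} to the vectors $\Pi y^i$ and to the projections that attain $\delta(\Xi(y^i))$. On the event $\dim S_U\le n/2$ it gives $R^{-1}\sum_i\delta(\Xi(y^i))\le c_1g\omega/n$. Taking expectations,
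\begin{equation}\label{eq:rep}
\E\delta(\Sigma'_{j+1})\le\frac{c_1}n\E[g\omega]+12\theta\le4c_1\eta\,\E\omega+\frac{c_1}n\E(g-4\eta n)_++12\theta .
\end{equation}
The matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} states that independent $n\times n$ matrices $0\le Y_i\le I/R$ satisfy $\E\|\sum Y_i\|\le(e-1)\|\sum\E Y_i\|+R^{-1}\log n$. Hence $\E\omega\le2\,\E\delta(\Sigma_j')+C\theta$. As $8c_1\eta=1/2$, the claim follows once we show
\begin{equation}\label{eq:tail}
\E(g-4\eta n)_+\le2 .
\end{equation}

For this we test the saturation of $F$. First append $V$ and the seed; as far as $\Psi_U$ is concerned, this is an operation (O1). Now $M$, $H_{j-1}$, the samples $y^i$ and the number $g$ are functions of $U$ and the record. Let $\mathcal E$ be the event $g>4\eta n$. Append the variable that equals $M$ on $\mathcal E$ and a blank symbol otherwise. Its entropy is at most $\log2+\eta n\Pr(\mathcal E)$. On $\mathcal E$ only, perform those of the first $j-1$ steps that use $U$, and then pin $y^1,\dots,y^R$.

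Just before the last operation, the record on $\mathcal E$ consists of $H_{j-1}$, $V$ and the seed. The event $\mathcal E$ is determined by $H_{j-1}$ and the seed. The conditional law of $U$ is therefore its law given $H_{j-1}$, and the gain is $g$. At most $r+R\le3R$ dimensions have been added, and only on $\mathcal E$. Saturation of $F$ now gives
\[
-1\le\log2+(\eta n+3\zeta R)\Pr(\mathcal E)-\E[g\,1_{\mathcal E}],
\]
which implies \eqref{eq:tail}.

\paragraph{Conclusion}
From \eqref{eq:contr}, $\delta(\Sigma_1')\le1$ and $2^{-r}\le n^{-2}$ we get
\begin{equation}\label{eq:end}
\E\delta(\Sigma_r')\le C\theta .
\end{equation}
Saturating $H_{r-1}$ for $U$ does not change the conditional law of $V$, hence not that of $y_r$. By \eqref{eq:delta}, \eqref{eq:dim} and \eqref{eq:end}, the projection of $y_r$ onto the new space $S_U$ has mean square at most $C\theta$. This projection is the loss $\epsilon_1$ of the next epoch. In the first epoch $\epsilon_1=0$. So all $t$ losses satisfy $\E\epsilon_j^2\le C\theta$.

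Let $y$ be the last vector of the last epoch. Since $U$ and $V$ are isometries, $|x_t-y|$ is at most the sum of the losses, and $\E|x_t-y|\le Ct\sqrt\theta$. Finally, $z$ is determined by the record $H_{r-1}$ of the last epoch. By \eqref{eq:end}, $\E\langle z,y\rangle^2\le C\theta$. Together these estimates prove the theorem. \qed

\medskip
We will also need the case without messages. If we perform $t$ steps from the empty record and never saturate, all gains vanish and all pinned spaces have dimension at most $t$. The argument for \eqref{eq:loss} then gives $\E\epsilon_j^2\le Ct/n$ and $\E\langle e_1,y_t\rangle^2\le Ct/n$. Hence
\begin{equation}\label{eq:return}
\E|\langle e_1,x_t\rangle|\le C\,t^{3/2}n^{-1/2}\qquad\forall t\ge1 .
\end{equation}

\subsection{Many systems at once}\label{sec:many}

For a large integer $T$ put
\[
n=T^{10},\qquad Q=T^{13},\qquad\rho=1-1/T .
\]
Let $\tilde U$ and $\tilde V$ arise from $U$ and $\rho V$ by rounding all entries to the nearest multiple of $1/Q$. Each rounding error has norm at most $T^{-3}/2$, so
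\begin{equation}\label{eq:round}
\|\tilde V\tilde U-\rho VU\|\le2T^{-3},\qquad\|\tilde U\|\,\|\tilde V\|\le1-1/(2T).
\end{equation}
For $p,q\in\R^n$ and $\alpha\in\R$ define the residual
\[
\res(p,q,\alpha)=\big(q-\tilde Up,\ p-\tilde Vq-\alpha e_1\big).
\]
We take $K$ independent copies $(\tilde U_i,\tilde V_i)$, with residuals $\res_i$. The left processor holds all $\tilde U_i$, and the right one all $\tilde V_i$.

\begin{lemma}\label{lem:many}
Let $T$ be sufficiently large. Suppose that after a protocol of cost $N$ the right processor knows vectors $p_i,q_i$, and that the expected fraction of indices with $|\res_i(p_i,q_i,1)|\le1/(100T)$ is at least $1/2$. Then $N\ge cKnT/\log^3T$.
\end{lemma}

The proof uses the direct sum argument of \cite{BBCR} and the following theorem of Sherstov \cite{Sher}. Consider a protocol with private random numbers and independent inputs from finite sets. Suppose that the mutual information between its messages and the pair of inputs is at most $I$, where $I\ge2$. Then there is a protocol of cost $O(I\log^2I)$ whose messages and shared random numbers determine a simulated list of messages. The joint law of that list and the inputs is within total variation distance $1/10$ of the original one.

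\begin{proof}
Consider one copy, and let $p^*=(I-\rho VU)^{-1}e_1=\sum_{j\ge0}\rho^jx_{2j}$. Then $|p^*|\le T$. If $|\res(p,q,1)|\le1/(100T)$, then $|(I-\tilde V\tilde U)p-e_1|\le1/(50T)$. By \eqref{eq:round}, this implies $|p|\le3T$ and
\[
|p-p^*|\le T\big(1/(50T)+6T^{-2}\big)\le1/20 .
\]
Let the right processor send rounded versions $\tilde p_i$ of all $p_i$, replacing those longer than $3T$ by zero. With $N'=N+CKn\log T$ bits in total, the messages determine vectors $\tilde p_i$ such that $|\tilde p_i-p_i^*|\le1/10$ for an expected fraction $1/2$ of the indices. Fix the random numbers so that this remains true.

At least $K/3$ indices have success probability at least $1/4$. As the copies are independent, the mutual informations between the messages and the pairs $(\tilde U_i,\tilde V_i)$ add up to at most $N'$. So one of these indices has information at most $I=\max(2,3N'/K)$. Regard the other copies as private random numbers and apply Sherstov's theorem. We obtain a protocol for one copy, of cost $O(I\log^2I)$, that determines $\tilde p$ with $|\tilde p-p^*|\le1/10$ with probability at least $0.15$. Here we used that, given the rounded inputs, $(U,V)$ is independent of the messages in both protocols.

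For $j\ne T$ we have $\langle x_{2j},x_{2T}\rangle=\langle e_1,x_{2|j-T|}\rangle$. By \eqref{eq:return},
\[
\E|\langle p^*,x_{2T}\rangle-\rho^T|\le Cn^{-1/2}\sum_{j\ge0}\rho^j|j-T|^{3/2}\le CT^{5/2}n^{-1/2}=CT^{-5/2}.
\]
Since $\rho^T\ge1/4$, both $\langle\tilde p,x_{2T}\rangle\ge1/10$ and $|\tilde p|\le2T$ hold with probability at least $1/10$. The vector $z=\tilde p/\max(|\tilde p|,2T)$ thus satisfies $\E|\langle z,x_{2T}\rangle|\ge1/(200T)$. For large $T$ this exceeds the bound $CT^{5/4}n^{-1/4}=CT^{-5/4}$ of Theorem \ref{thm:chase}. Hence $I\log^2I\ge cnT/\log n$, and $N'\ge cKnT/\log^3T$. The difference $N'-N$ is of lower order.
\end{proof}

\begin{theorem}\label{thm:cg}
Let $\kappa$ be sufficiently large and $\kappa\le s^{1/5}$. Give the left processor a symmetric matrix $A_1\ge0$ of order $s$. Give the right processor a symmetric matrix $A_2\ge0$ and a vector $b$, where $A=A_1+A_2$ has condition number at most $\kappa$. Suppose that on all such inputs, with probability at least $2/3$, a protocol lets the right processor find $\tilde u$ with
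\[
\|\tilde u-A^{-1}b\|_A\le\frac{\|A^{-1}b\|_A}{200\sqrt\kappa}.
\]
Then its cost is at least $c\,s\sqrt\kappa/\log^3\kappa$.
\end{theorem}

\begin{proof}
Take $T=\lfloor\sqrt\kappa/9\rfloor$ and $K=\lfloor s/(2n)\rfloor\ge1$. Let $Au=b$ be the normal equations for minimizing $\sum_i|\res_i(p_i,q_i,1)|^2$, padded by an identity block with zero load. The two components of the residual define $A_1$ and $A_2$. The blocks of $A$ are $(I-Z)^T(I-Z)$ with $Z(p,q)=(\tilde Vq,\tilde Up)$. We have $\|Z\|\le1.1$ and $(I-Z)^{-1}=(I+Z)(I-Z^2)^{-1}$. By \eqref{eq:round}, the condition number of $A$ is at most $(2.1^2\cdot2T)^2\le\kappa$.

Moreover $\|A^{-1}b\|_A^2=K$, and the squared error is at least the sum of the squared residuals. When the protocol succeeds, at most $K/81$ residuals exceed $1/(100T)$. Lemma \ref{lem:many} gives the claim.
\end{proof}

Chebyshev iteration reaches this accuracy by exchanging $O(\sqrt\kappa\log\kappa)$ vectors of length $s$.

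\section{A Family of Difficult Bodies}\label{sec:bodies}

We now encode the systems of Section \ref{sec:many} in a body. A beam of length $L$ has stiffness $1/L$ in tension and $1/L^3$ in bending. The first will enforce the equations, and the second will be the only resistance to their solutions. Throughout, $m$ and $T$ are large and $T\le m^{1/120}$. Put
\[
k=(n+2)Q\sim T^{23},\qquad w=nk+1\sim T^{33}.
\]

\subsection{Braced grids}

Write $\xi=(p,q,\alpha)\in\R^{2n+1}$. After multiplication by $Q$, each of the $2n$ components of $\res(\xi)$ is a sum of at most $k$ terms of the form $\pm\xi_i$. Add zero terms to make the number exactly $k$.

A \emph{band} is a square grid of nodes $(j,l)$, with columns $j=-w,\dots,w$ and rows $l=0,\dots,4n+3$, and with a bar on every grid edge. The rows $2i-1$, for $1\le i\le2n+1$, are \emph{free}. The other rows are \emph{grounded}. The columns $0$ and $\pm(1+ik)$, for $0\le i\le n$, are grounded, and the other columns are free.

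Put $X_{2i-1}=\xi_i$, and $X_l=0$ for grounded rows. Every term $\pm\xi_i$ or $0$ is then a difference $X_{l+1}-X_l$ for a suitable $l$. To the left of column $-1$, the grounded columns delimit $n$ groups of $k$ vertical strips. Assign these groups to the components of $q-\tilde Up$, one strip to each term. Assign the groups to the right of column $1$ to the other $n$ components. If the strip between columns $j$ and $j+1$ has the term $X_{l+1}-X_l$, insert a diagonal bar from $(j,l)$ to $(j+1,l+1)$.

Suppose that node $(j,l)$ is displaced by $(X_l,Y_j)$, where $Y_j=0$ on grounded columns. Then no horizontal or vertical bar is stretched. A diagonal bar is not stretched if and only if
\begin{equation}\label{eq:brace}
(X_{l+1}-X_l)+(Y_{j+1}-Y_j)=0 .
\end{equation}
Summing over each group shows that such numbers $Y_j$ exist if and only if $\res(\xi)=0$.

A \emph{sheet} consists of $\lfloor w/(4n+4)\rfloor$ bands, each with its own pair $(\tilde U_i,\tilde V_i)$. They are stacked on top of each other, with rows numbered consecutively from $0$. Only the grounded columns continue from one band to the next.

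\subsection{Realization by voxels}

Let $L$ be the largest multiple of $8$ with $(w+2)L\le m$, so that $L\sim m/w$. We name a voxel by its lowest corner. For each pair of integers $0\le s<L/8$ and $0\le s'<m/8$ we place one sheet, with node $(j,l)$ at the point
\[
P=(jL+4s,\ lL-4s,\ 6s').
\]
The node and the bars that start there consist of the following voxels:
\begin{center}
\begin{tabular}{ll}
post: & $P+(0,0,i)$, $\ 0\le i\le4$,\\
horizontal bar: & $P+(i,0,0)$, $\ 0\le i\le L$,\\
vertical bar: & $P+(0,i,2)$, $\ 0\le i\le L$,\\
diagonal bar: & $P+(i,i,4)$, $\ 0\le i\le L$, \ and \ $P+(i+1,i,4)$, $\ 0\le i<L$.
\end{tabular}
\end{center}
Finally, we add the \emph{casing}, which consists of all voxels that touch the boundary of the box. All grounded rows and columns are prolonged in straight lines until they reach the casing.

Different sheets do not touch. For different $s'$ they are separated by an empty layer. For equal $s'$, consider the coordinates $(a_1,a_2)$ of a voxel modulo $L$. Horizontal bars have $a_2\equiv-4s$, vertical bars have $a_1\equiv4s$, diagonal bars have $a_1-a_2\in\{8s,8s+1\}$, and posts satisfy all three conditions. Bars of different types lie in layers that do not touch. Two touching voxels would thus satisfy a condition of the same type, which is impossible for different $s$.

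Within a sheet, bars meet only at posts, and they meet the casing at right angles. The list above shows that the voxels around each vertex are connected through faces. So we have constructed a body $\Omega$ in the sense of Section \ref{sec:prelim}. Its left half depends only on the $\tilde U_i$, and its right half only on the $\tilde V_i$. The number of bands is
\begin{equation}\label{eq:K}
K\sim L\cdot m\cdot w/n\sim m^2/n .
\end{equation}

For a displacement $u$ and band $i$, we read off $\xi=(p_i(u),q_i(u),\alpha_i(u))$ as the first components of $u$ at the points $P$ in column $1$ of the free rows. These vertices belong to the right processor. Write $\res_i(u)$ for the corresponding residual, and let $\vb_i$ be the unit load with $\vb_i^T\vu=\alpha_i(u)$.

\begin{lemma}\label{lem:mech}
For all $u$ and all bands $i$,
\begin{align}
\sum_{i'=1}^K|\res_{i'}(u)|^2&\le C\,T^{86}m\,\|\vu\|_\mA^2,\label{eq:stiff}\\
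\vb_i^T\mA^{-1}\vb_i&\ge\Lambda:=c\,T^{-144}m^3.\label{eq:soft}
\end{align}
\end{lemma}

\begin{proof}
Consider one sheet. Let $\Sigma$ be the sum of $e_z$ over its voxels and over the voxels of the casing at which its lines end. There are at most $Cwm$ of these, so $\Sigma^2\le Cwm\sum_ze_z^2$.

Let $P$ and $P'$ be nodes joined by a straight line of bars with direction $d$. They are connected by a chain of face-adjacent voxels that stays within a fixed distance of the line $PP'$. For a rigid motion $\pi$, the function $d\cdot\pi$ is constant on that line. For consecutive voxels $z,z'$ of the chain, we may therefore evaluate $d\cdot(\pi_z-\pi_{z'})$ at a point of the line near $z$. Summing \eqref{eq:face} gives
\[
|d\cdot(u(P)-u(P'))|\le C\Sigma .
\]
In the same way, $|d\cdot u(P)|\le C\Sigma$ if $P$ lies on a grounded line with direction $d$.

Within a band, define $X_l$ from the values read off. Let $Y_j$ be the second component of $u$ in the lowest row of the band if column $j$ is free, and zero otherwise. At each node, the first two components of $u$ differ from $(X_l,Y_j)$ by at most $C\Sigma$. Hence \eqref{eq:brace} holds up to $C\Sigma$ at every diagonal bar. Summing over a group and dividing by $Q$ bounds each component of the residual by $Cn\Sigma$. Thus $|\res_i(u)|^2\le Cn^3\Sigma^2$. Summation over the at most $w/n$ bands of a sheet, and then over the sheets, gives \eqref{eq:stiff} with the factor $Cn^2w^2m$.

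For \eqref{eq:soft}, solve $\res_i(p,q,1)=0$. By \eqref{eq:round}, $|p|,|q|\le CT$. Translate the post at node $(j,l)$ of band $i$ by $(X_l,Y_j,0)$, where $Y_j$ solves \eqref{eq:brace}. Leave all other posts and the casing at rest. The outermost rows and columns of the band are grounded, so the bars that leave it are at rest at both ends.

For a bar of the band from $P$ to $P+Ld$, the difference $\Delta$ of the two translations is orthogonal to $d$, and $|\Delta|\le CT$. Fix a smooth function $\phi$ that is $0$ below $1/4$ and $1$ above $3/4$. With $\vartheta(x)=d\cdot(x-P)/(L|d|^2)$, define on this bar
\[
v(x)=v(P)+\phi(\vartheta)\,\Delta-\phi'(\vartheta)\,\big(\Delta\cdot(x-P)\big)\,\nabla\vartheta .
\]
Near both posts this is the prescribed translation. Its strain is
\[
\varepsilon(v)=-\phi''(\vartheta)\,\big(\Delta\cdot(x-P)\big)\,\nabla\vartheta\otimes\nabla\vartheta .
\]
On the bar we have $|\Delta\cdot(x-P)|\le CT$ and $|\nabla\vartheta|\le1/L$. So the strain and all second derivatives of $v$ are $O(T/L^2)$. The nodal interpolant of $v$ therefore has energy at most $CT^2/L^3$ on the bar.

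A band has $O(nw)$ bars. We have found a finite element function $u$ with $\vb_i^T\vu=1$ and $\|\vu\|_\mA^2\le CnwT^2/L^3\le CT^{144}/m^3$. Since $\vb_i^T\mA^{-1}\vb_i\ge(\vb_i^T\vu)^2/\|\vu\|_\mA^2$, this proves \eqref{eq:soft}.
\end{proof}

\subsection{Proof of the lower bounds}

A good preconditioner must produce a large displacement in each band when that band is loaded. By \eqref{eq:stiff}, a large displacement of small energy nearly solves the equations of the band. Linearity will let us treat all bands together. Since the preconditioner may be much better on some bands than on others, we remove the bands in stages, starting with the best.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume that $m$ is large. Put $T=\lceil C_1\tau\log^5m\rceil$, with $C_1\ge1$ chosen below, and suppose that $\kappa\le m^2/T^{240}$. In particular $T\le m^{1/120}$. Given the inputs of Lemma \ref{lem:many}, the processors build their halves of $\Omega$ without communication. Fix a seed for which \eqref{eq:prec} holds. By \eqref{eq:soft},
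\[
\gamma_i:=\vb_i^T\mB^{-1}\vb_i\ge\gamma_*:=\Lambda/\kappa\ge4 .
\]
By Lemma \ref{lem:local}, all $\gamma_i$ are at most some known $\gamma^*=m^{C}$.

At first, all bands are \emph{active}. There is one stage for each of the $O(\log m)$ values $\gamma=\gamma^*,\gamma^*/2,\gamma^*/4,\dots$ with $\gamma\ge\gamma_*$. A stage consists of $\lceil4\log_2m\rceil$ trials. In each trial the scheme is applied to
\[
\vb=\sum_{i\text{ active}}\pm\vb_i
\]
with new independent random signs. If the result $\tilde u$ of some trial has $|\alpha_i(\tilde u)|\ge\gamma/4$ for an active band $i$, the right processor stores, for the first such trial,
\[
(p_i,q_i)=\big(p_i(\tilde u),q_i(\tilde u)\big)/\alpha_i(\tilde u).
\]
Band $i$ then becomes inactive at the end of the stage. Only the right processor needs to know which bands are active, because the load on the left is zero.

We claim that, with high probability, all bands that are active at the start of stage $\gamma$ have $\gamma_i\le\gamma$. This holds in the first stage. For an active band, $\vb_i^T\mB^{-1}\vb$ is $\pm\gamma_i$ plus a term independent of the sign of $\vb_i$. Its modulus is at least $\gamma_i$ with probability at least $1/2$. If this happens in an accurate application and $\gamma_i>\gamma/2$, then $|\alpha_i(\tilde u)|\ge\gamma/2-1\ge\gamma/4$. A union bound over bands, stages and applications proves the claim, with failure probability $O(m^{-1}\log^2m)$. By the same argument no band survives the last stage, since there $\gamma/2<\gamma_*$.

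Now consider a trial in a stage at whose start the claim holds. From $\mA\le\mB$ we get $\|\mB^{-1}\vb\|_\mA^2\le\vb^T\mB^{-1}\vb$. The mean of the right-hand side over the signs is $\sum_{i\text{ active}}\gamma_i\le K\gamma$. Restricted to the event that the application is accurate, the expectation of $\|\tilde\vu\|_\mA^2$ is thus at most $CK\gamma$. By \eqref{eq:stiff}, the pairs stored in this trial contribute, in expectation, at most
\[
16\gamma^{-2}\cdot CT^{86}m\cdot K\gamma
\]
to $\sum_i|\res_i(p_i,q_i,1)|^2$. Sum over the trials and the stages. Outside the failure event, the expected total is at most
\[
CK\,T^{86}m\log m/\gamma_*\le CK\,T^{230}\kappa\,m^{-2}\log m\le CKT^{-9}.
\]
By Markov's inequality, the expected fraction of bands with residual at most $1/(100T)$ tends to $1$. This remains true when we include the seeds for which \eqref{eq:prec} fails.

The whole procedure costs $O(\tau m^2\log^2m)$ bits. By Lemma \ref{lem:many} and \eqref{eq:K}, it must cost at least $c\,m^2T/\log^3m$. This is a contradiction if $C_1$ is large. Hence $\kappa>m^2/T^{240}$.
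\end{proof}

\begin{proof}[Proof of the lower bound in Corollary \ref{cor:solver}]
We turn a solver of cost $\tau m^2$, with $\tau\ge1$, into a scheme with $\mB=\mA$ by iterative refinement. All iterates are rounded to $O(\log m)$ bits per entry. The residual is computed exactly by exchanging the voxels and nodal values next to the midplane. If it is smaller than a suitable negative power of $m$, we stop; by Lemma \ref{lem:local} the error is then at most $1$.

Otherwise we scale the residual by a power of two and run the solver $O(\log m)$ times. We discard corrections that exceed the polynomial bound from Lemma \ref{lem:local}. Among the others we keep the one with the least value of the energy functional, evaluated to polynomial accuracy. Except with probability $m^{-3}$, this reduces the energy norm of the error by the factor $3/4$.

After $O(\log m)$ repetitions we have a scheme with $\kappa=1$ and cost $O(\tau m^2\log^3m)$. Theorem \ref{thm:lower} gives $\tau\log^8m\ge c\,m^{1/120}$.
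\end{proof}

\begin{remark}
Both lower bounds also hold on the full box with two materials, whose coefficients are $(\mu,\lambda)$ and $m^{-7}(\mu,\lambda)$. Fill the complement of $\Omega$ with the soft material. Estimate \eqref{eq:stiff} remains true, and the eigenvalues of $\mA$ are still polynomially bounded. Extend the function used for \eqref{eq:soft} by zero nodal values. As its entries are $O(kT)$, this adds at most $Cm^{-4}k^2T^2\le Cm^{-3}$ to its energy, so \eqref{eq:soft} remains true as well. Theorem \ref{thm:upper} shows that such a contrast causes no difficulty for the scalar problem.
\end{remark}

\section{Conclusions}

Edge matrices allow scalar problems and linear elasticity to be described in the same terms, but the two problems need different amounts of communication. For hinge-free voxel bodies of one material, and with $h^{-2-o(1)}$ bits across the midplane, the optimal worst-case condition number is $O(1)$ for the first and $h^{-2+o(1)}$ for the second. Stiffening the rotational part of the edge energy attains the latter value. A robust parallel method for elasticity must therefore restrict the geometry or send polynomially more data than the interface holds.

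For solvers we have not determined the exact exponent, which lies between $2+1/120$ and $5/2$. Nor have we treated partitions that are chosen with knowledge of the whole body at no cost. It also remains open whether Theorem \ref{thm:cg} extends to the full range $\kappa\le s^2$.

\begin{thebibliography}{99}
\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS 2015, arXiv:1506.01900.
\bibitem{BDHS} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz. Minimizing communication in numerical linear algebra. \emph{SIAM J Matrix Anal Appl}, 32, 2011.
\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. \emph{SIAM J Comput}, 42, 2013.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J Comput}, 41, 2012.
\bibitem{BC} E. D. Bolker and H. Crapo. Bracing rectangular frameworks I. \emph{SIAM J Appl Math}, 36, 1979.
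\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. COLT 2020, arXiv:1911.02212.
\bibitem{CES} M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. \emph{Arch Ration Mech Anal}, 170, 2003.
\bibitem{CS} J. I. Chu and G. Schnitger. The communication complexity of several problems in matrix computation. \emph{J Complexity}, 7, 1991.
\bibitem{DS} S. I. Daitch and D. A. Spielman. Support-graph preconditioners for 2-dimensional trusses. arXiv:cs/0703119, 2007.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{Gh} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
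\bibitem{KK} E. Karer and J. K. Kraus. Algebraic multigrid for finite element elasticity equations: Determination of nodal dependence via edge-matrices and two-level convergence. \emph{Int J Numer Meth Eng}, 83, 2010.
\bibitem{KS} L. Kogler and J. Sch\"oberl. An algebraic multigrid method based on an auxiliary topology with edge matrices. arXiv:2011.13325, 2020.
\bibitem{KLPSS} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.
\bibitem{KPSZ} R. Kyng, R. Peng, R. Schwieterman, and P. Zhang. Incomplete nested dissection. STOC 2018, arXiv:1805.09442.
\bibitem{KZ} R. Kyng and P. Zhang. Hardness results for structured linear systems. FOCS 2017, arXiv:1705.02944.
\bibitem{LT} Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. \emph{J ACM}, 40, 1993.
\bibitem{Meckes} E. S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
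\bibitem{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J Comput}, 22, 1993.
\bibitem{OAI} OpenAI. Posterior replicas and conditional information in Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{Sher} A. A. Sherstov. Compressing interactive communication under product distributions. \emph{SIAM J Comput}, 47, 2018; ECCC TR16-081.
\bibitem{TW} A. Toselli and O. Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found Trends Mach Learn}, 8, 2015.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J Complexity}, 3, 1987.
\bibitem{VMB} P. Van\v{e}k, J. Mandel, and M. Brezina. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. \emph{Computing}, 56, 1996.
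\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. SODA 2020, arXiv:1906.05832.
\bibitem{Yao} A. C. Yao. Some complexity questions related to distributive computing. STOC 1979.
\end{thebibliography}

\end{document}
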